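# The G-Inverse Wishart Normalizing Constant: Polynomial-Time Approximation under Degree and Scale Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian comparison of Gaussian covariance graphs requires the normalizing constant $I_G(\delta,U)$ of the G-inverse Wishart distribution. Silva and Ghahramani (2009) expressed it as the mean of an importance weight, with no bound on the number of draws needed. We express it, for all parameters, as a log-concave integral times the mean return time of a Gibbs sampler.

For diagonal $U$, this gives a polynomial-time randomized approximation scheme for every $\delta>0$ and every graph on $m$ vertices with maximum degree at most $(\delta+2m)/64$. When $\delta\le m/3$ and the maximum degree is between $1$ and $m/32$, the original estimator needs $\exp(\Omega(m^2))$ draws for the same task. A second representation gives polynomial time when $U$ has the zero pattern of the graph, provided that $\delta\ge2m^{3/2}$, or that the graph is decomposable and $\delta\ge2$. Posterior constants can be approximated in polynomial time on every graph, with high probability, for sufficiently large samples drawn from the model.

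**Keywords:** covariance graphs, bi-directed graphs, marginal likelihood, Gibbs sampling, log-concavity

## 1. Contribution

A bi-directed graph $G$ on $m$ vertices describes a Gaussian model in which non-adjacent variables are uncorrelated. Write $M^+(G)$ for the positive definite matrices with these zeros. The conjugate G-inverse Wishart prior has normalizing constant

$$
I_G(\delta,U)=\int_{M^+(G)}f(\Sigma)\,d\Sigma,\qquad f(\Sigma)=|\Sigma|^{-(\delta+2m)/2}\exp\{-\tfrac12\operatorname{tr}(\Sigma^{-1}U)\},\tag{1}
$$

where $\delta>0$, $U\succ0$, and integration is over the free entries. For $n$ zero-mean observations $\mathcal D$ with scatter matrix $S$,

$$
p(\mathcal D\mid G)=(2\pi)^{-nm/2}\,I_G(\delta+n,U+S)/I_G(\delta,U).\tag{2}
$$

Theorem 3 of Silva and Ghahramani (2009) gives an unbiased estimator of (1). Their experiments already show instability at 50 variables, and we prove that the difficulty is severe. Take a large square grid, with $\delta=1$ and $U=I$. Under any ordering of the vertices, an average of $e^{m^2/200}$ weights is very likely to be less than half the true value.

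This paper gives approximations of (1), to any relative accuracy, with a polynomial bound on their cost.

1. **A new identity.** For all $G$, $\delta$ and $U$, the constant is a log-concave integral, approximable in polynomial time, multiplied by a mean return time (Theorem 3).
2. **Graphs of up to linear degree.** If $U$ is diagonal and the maximum degree is at most $(\delta+2m)/64$, the return time is short and (1) can be approximated in polynomial time (Theorem 5). This covers all $\delta>0$ for degrees up to $m/32$, and all graphs for $\delta\ge62m$. The theorem also allows weakly correlated $U$.
3. **Strongly correlated scale matrices.** If $U\in M^+(G)$, polynomial time suffices on decomposable graphs for $\delta\ge2$, and on all graphs for $\delta\ge2m^{3/2}$ (Theorem 8).
4. **Posterior constants.** On any graph, the return-time factor can be dropped from the numerator of (2) with high probability, given enough data from the model. Under the prior predictive distribution, $n\ge20(\delta+2m)$ is enough. A version for a fixed true covariance is also proved (Theorem 9).

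Section 2 reviews the background. Sections 3 and 4 develop the two representations, and Section 5 treats marginal likelihoods. The longer proofs are in the Appendix.

## 2. Basics of Covariance Graph Models and Related Work

### 2.1 Notation and Terminology

The neighbors of vertex $i$ are its *spouses*, $sp(i)$. We put

$$N=\delta+2m,\qquad \Delta=\max_i\#sp(i),\qquad d=m+\#\text{edges}.$$

The distribution with density $f/I_G$ is $\mu$, and $\langle\cdot\rangle$ denotes expectation. Bars denote the determinant of a matrix or the length of a vector. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letters $c$ and $C$ stand for positive absolute constants.

A quantity is *approximable in polynomial time* if a randomized algorithm returns it within relative error $\varepsilon$, with probability at least $1-\eta$, at a cost polynomial in $m$, $\delta$, $\log\operatorname{cond}(U)$, $1/\varepsilon$ and $\log(1/\eta)$. Cost counts real arithmetic operations, evaluations of standard functions, and draws from standard distributions.

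### 2.2 Bartlett Parameterization

Suppose a covariance matrix $A$ is extended by a row for vertex $i$. Let $s$ be the set of spouses of $i$ among the vertices of $A$, and let $b$ be the vector of new covariances, which is supported on $s$. Let $U_0$ and $u$ be the blocks of $U$ corresponding to $A$ and $b$. Define

$$\beta=A^{-1}b,\qquad \gamma=\sigma_{ii}-\beta^TA\beta,\qquad q(\beta)=u_{ii}-2\beta^Tu+\beta^TU_0\beta .$$

The extension is positive definite exactly when $\gamma>0$. It multiplies the determinant by $\gamma$ and adds $q(\beta)/\gamma$ to the trace in (1). The map $(b,\sigma_{ii})\mapsto(b,\gamma)$ has unit Jacobian.

For $k=\nu-\#s-2>0$, the *row law with exponent $\nu$* has density $Z^{-1}\gamma^{-\nu/2}e^{-q(\beta)/(2\gamma)}$ in $(b,\gamma)$. Let $\hat\beta$ minimize $q$ on the subspace $A^{-1}\mathbb R^s$, and let $\hat q=q(\hat\beta)$. Completing the square gives

$$
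Z=(2\pi)^{\#s/2}\,|(A^{-1}U_0A^{-1})_{ss}|^{-1/2}\,\Gamma(k/2)\,(\hat q/2)^{-k/2}.\tag{3}
$$

It also shows that a draw has the form

$$
\gamma=\hat q/\chi,\qquad \beta=\hat\beta+\sqrt\gamma\,\Theta z,\tag{4}
$$

where $\chi\sim\chi^2_k$ and $z\sim\mathcal N(0,I_{\#s})$ are independent, and $\Theta$ maps onto $A^{-1}\mathbb R^s$ with $\Theta^TU_0\Theta=I$. Since $\hat\beta^TU_0\hat\beta=\hat\beta^Tu$, we have, with $u_*=\lambda_{\min}(U)$,

$$
u_*\le\hat q\le u_{ii},\qquad|\hat\beta|\le|u|/u_*,\qquad\|\Theta\|^2\le1/u_*.\tag{5}
$$

Two samplers are built from this law. The *sequential sampler* appends rows $1,\dots,m$ with exponents $\nu_1,\dots,\nu_m$, and satisfies

$$
I_G(\delta,U)=\langle w\rangle,\qquad w=\prod_iZ_i\,\gamma_i^{(\nu_i-N)/2}.\tag{6}
$$

Theorem 3 of Silva and Ghahramani is the case $\nu_i=\delta+2i$. A *sweep* of their Gibbs sampler redraws rows $1,\dots,m$ in turn, each with exponent $N$ and with $A$ equal to the current covariance of all other vertices. A sweep preserves $\mu$.

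### 2.3 Earlier Work

The closest later result is by Khare and Rajaratnam (2011). They evaluate (1) in closed form for homogeneous graphs, those with no induced path or cycle on four vertices. They also prove convergence of a Gibbs sampler on decomposable graphs. We know of no earlier polynomial cost bound for (1) on general decomposable graphs or on general graphs of bounded degree. Wang (2015) avoids the constant by changing the prior.

More is known when the zeros lie in $\Sigma^{-1}$, including Monte Carlo methods (Atay-Kayis and Massam, 2005) and exact formulas (Uhler et al., 2018; Chojecki et al., 2026). There the log-likelihood is concave in the free entries. Here it can be multimodal (Drton and Richardson, 2004).

Zwiernik et al. (2017) identified a region on which the covariance log-likelihood is concave, and expressed the probability that it contains the true parameter through a Wishart eigenvalue. We use both observations. Belloni and Chernozhukov (2009) and Nickl and Wang (2024) obtain efficient samplers for other posteriors by localizing to a nearly log-concave region. Our main additions are a contraction estimate for a Gibbs sweep, which needs no data (Lemma 4), and a global log-concavity result (Lemma 7).

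### 2.4 Tools

We use the following known result (Dyer et al., 1991; Lovász and Vempala, 2006). Kook and Vempala (2024) give faster algorithms.

**Lemma 1** *Let a convex set $B\subset\mathbb R^d$ contain a given ball of radius $r$ and lie in the concentric ball of radius $r'$. Let $F$ be convex on $B$, with $F\le\inf_BF+\Lambda$ on the smaller ball, where $\Lambda\ge2$. Suppose membership in $B$ and values of $F$ are available to any requested precision. Then one can estimate $\int_Be^{-F}$ within relative error $\varepsilon$ with probability $1-\eta$, and sample the density proportional to $e^{-F}$ within total variation distance $\varepsilon$. The cost is polynomial in $d$, $\log(r'/r)$, $\log\Lambda$, $1/\varepsilon$ and $\log(1/\eta)$.*

To obtain this form from the results for convex bodies, find an $\varepsilon$-minimizer by the ellipsoid method (Grötschel et al., 1988) and shrink the given ball towards it by the factor $\varepsilon/\Lambda$. The new ball lies in every sublevel set at height $2\varepsilon$ or more above the infimum. Rounding $F$ up to a grid of step $\varepsilon$ leaves polynomially many relevant sublevel sets.

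We also need two random matrix bounds.

* Let $X$ be symmetric, with independent standard normal entries on the edges of a graph of maximum degree at most $\Delta$ and zeros elsewhere. For $0<\epsilon\le1/2$,
$$\langle\|X\|\rangle\le(1+\epsilon)\Big(2\sqrt\Delta+6\sqrt{\log m/\log(1+\epsilon)}\Big)\tag{7}$$
(Bandeira and van Handel, 2016, Theorem 1.1). By Gaussian concentration, $\|X\|$ exceeds its mean by $t$ with probability at most $e^{-t^2/4}$.
* For an $n\times m$ standard normal matrix with $n\ge m$, each of the singular value inequalities
$$s_{\min}\ge\sqrt n-\sqrt m-t,\qquad s_{\max}\le\sqrt n+\sqrt m+t\tag{8}$$
fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

## 3. The Normalizing Constant

### 3.1 Bounded Weights

A change of exponents in (6) makes the weights bounded. This proves that (1) is finite, and it will dispose of small instances later.

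**Lemma 2** *Let vertex $i$ have $e_i$ earlier spouses and $l_i$ later spouses. Take $\nu_i=N-2l_i$, so that $k_i=N-2-e_i-2l_i\ge\delta$. Then*

$$w\le\prod_i(2\pi/u_*)^{e_i/2}\,\Gamma(k_i/2)\,(u_*/2)^{-k_i/2}.$$

**Proof:** At step $i$, let $\bar s$ be the set of earlier non-spouses. Conditioning on fewer variables cannot reduce a variance, so $|A_{\bar s\bar s}|\ge\prod_{j\in\bar s}\gamma_j$. Also $(A^{-1}U_0A^{-1})_{ss}\succeq u_*((A^{-1})_{ss})^2$. Hence

$$|(A^{-1}U_0A^{-1})_{ss}|^{-1/2}\le u_*^{-e_i/2}\frac{|A|}{|A_{\bar s\bar s}|}\le u_*^{-e_i/2}\prod_{j\in s}\gamma_j .$$

Over all steps, $\gamma_j$ occurs $l_j$ times, which cancels the factor $\gamma_j^{-l_j}$ in (6). Finally, $\hat q\ge u_*$ in (3). ∎

### 3.2 The Core and Its Return Time

Define the *core* and its integral by

$$\mathcal C=\{\Sigma\in M^+(G):\Sigma\preceq2U/N\},\qquad J_G(\delta,U)=\int_{\mathcal C}f(\Sigma)\,d\Sigma .$$

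The core is convex. With $K=\Sigma^{-1}$, the second derivative of $-\log f$ in direction $H$ is

$$\tfrac12\operatorname{tr}\{KHKHK\,(2U-N\Sigma)\}.$$

Thus $f$ is log-concave on $\mathcal C$, as in Proposition 3.1 of Zwiernik et al. (2017).

The mass outside the core can be recovered by the recurrence formula of Kac (1947). Draw $\Sigma_0$ from $\mu(\cdot\mid\mathcal C)$, generate $\Sigma_1,\Sigma_2,\dots$ by successive sweeps, and let $\tau=\min\{t\ge1:\Sigma_t\in\mathcal C\}$.

**Theorem 3** *For every graph $G$, every $\delta>0$ and every $U\succ0$,*

$$
I_G(\delta,U)=J_G(\delta,U)\,\langle\tau\rangle.\tag{9}
$$

*The factor $J_G$ is approximable in polynomial time, and $\mu(\cdot\mid\mathcal C)$ can be sampled within total variation distance $\varepsilon$ in polynomial time.*

**Proof:** Let $v=u_*/N$. Within the span of $M^+(G)$, the core contains the Frobenius ball with center $vI$ and radius $v/2$. It lies in the concentric ball of radius $2\sqrt m\,v\operatorname{cond}(U)$. Up to an additive constant,

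$$-\log f=\tfrac N2\textstyle\sum_j(y_j-1-\log y_j)\ge0,$$

where the $y_j$ are the eigenvalues of $\Sigma^{-1}U/N$. On the smaller ball they lie in $[2/3,\,2\operatorname{cond}(U)]$, so this expression is at most $Nm\operatorname{cond}(U)$. Lemma 1 gives both computational claims.

For (9), start the chain from $\mu$. Splitting according to the last visit to $\mathcal C$ gives

$$P_\mu(\Sigma_t\in\mathcal C\text{ for some }0\le t<T)=\mu(\mathcal C)\sum_{t=0}^{T-1}P(\tau>t).$$

A sweep has an everywhere positive transition density. Indeed, to reach $\Sigma'$, update $i$ can write the entries of $\Sigma'$ in columns $1,\dots,i$ and zeros in the later columns. All intermediate matrices are positive definite, and they remain so under small perturbations. The stationary chain is therefore ergodic, and the left side tends to one. Since $\mu(\mathcal C)=J_G/I_G$, (9) follows. ∎

### 3.3 Short Return Times

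Let $R$ be the correlation matrix of $U$, and set

$$\kappa=\lambda_{\min}(R),\qquad \rho=\max_i\Big(\sum_{j\ne i}R_{ij}^2\Big)^{1/2}.$$

Our condition is

$$
\kappa\ge\frac56,\qquad \sqrt\Delta\,\Big(\frac1{\sqrt{\kappa N}}+\frac\rho\kappa\Big)\le\frac18.\tag{10}
$$

It implies $\Delta\le N/64$, and for diagonal $U$ it is equivalent to that inequality. Rescaling the variables changes $I_G$ by an explicit factor and commutes with both samplers, so we may assume $U=NR$.

A sweep overwrites every entry of $\Sigma$. The new rows depend on one another, but each is conditionally Gaussian and is supported on at most $\Delta$ spouses. We can therefore compare them with a sparse matrix having independent entries. This gives the following lemma, proved in the Appendix.

**Lemma 4** *There are absolute constants $N_0,c,\alpha>0$ with the following property. Let $U=NR$ satisfy (10), with $\Delta\ge1$ and $N\ge N_0$. Let $\lambda\ge5/3$, and let $\Sigma'$ result from one sweep started at any $\Sigma\in M^+(G)$ with $\|\Sigma\|\le\lambda$. Then*

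$$P(\|\Sigma'\|>0.98\lambda)\le e^{-cN},\qquad\langle\|\Sigma'\|^\alpha\rangle\le(0.99\lambda)^\alpha .$$

The usual drift argument (Meyn and Tweedie, 1993) now applies. Inside the core, $\|\Sigma\|\le2\|R\|\le2m$. Outside it, $\|\Sigma\|>2\kappa\ge5/3$. For $a_t=\langle\|\Sigma_t\|^\alpha1\{\tau>t\}\rangle$, the lemma gives $a_1\le(0.99\cdot2m)^\alpha$ and $a_{t+1}\le0.99^\alpha a_t$. Hence

$$
P(\tau>t)\le a_t\le(2m\cdot0.99^t)^\alpha,\qquad t\ge1.\tag{11}
$$

So a logarithmic number of sweeps per run is enough in the following procedure.

> **Algorithm CORE-RETURN**
>
> Input: $G,\delta,U$, a sweep limit $T$, a number of runs $M$.
>
> 1. Compute an estimate $\hat J$ of $J_G(\delta,U)$.
> 2. Draw $M$ independent approximate samples from $\mu(\cdot\mid\mathcal C)$.
> 3. From each one, run sweeps and record $\min(\tau,T)$.
> 4. Return $\hat J$ times the average recorded value.

**Theorem 5** *Under (10), $I_G(\delta,U)$ is approximable in polynomial time. In particular, this holds for every diagonal $U\succ0$, every $\delta>0$ and every graph with $\Delta\le(\delta+2m)/64$.*

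**Proof:** Suppose $\Delta\ge1$ and $N\ge N_0$. By (11), some $T=O(\log(m/\varepsilon))$ makes the truncation bias at most $\varepsilon/8$. Sampling the starting points within total variation distance $\varepsilon/(8T)$ adds a bias of at most $\varepsilon/8$. By Hoeffding's inequality, $M=O(T^2\varepsilon^{-2}\log(2/\eta))$ runs give sampling error at most $\varepsilon/8$ with probability $1-\eta/2$. Since $\langle\tau\rangle\ge1$, these also bound the relative errors. It remains to compute $J_G$ within relative error $\varepsilon/4$, with probability $1-\eta/2$, by Theorem 3.

If $\Delta=0$, the weight in Lemma 2 is constant and equals $I_G$.

If $\Delta\ge1$ and $N<N_0$, then $N\ge64$, $m<N_0$, $u_*\ge5N/6$ and $60\le k_i\le N_0$. The weight in Lemma 2 is then bounded by an absolute constant. Integrating over $\|\Sigma-I\|_F\le1/2$ bounds $I_G$ below by a positive absolute constant. So it suffices to average $O(\varepsilon^{-2}\log(2/\eta))$ weights. ∎

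### 3.4 Remarks

The next result, proved in the Appendix, shows that Theorem 5 could not have come from a better analysis of the original estimator.

**Proposition 6** *Let $U$ be diagonal, $0<\delta\le m/3$ and $1\le\Delta\le m/32$. For any ordering, take the average of at most $e^{m^2/200}$ independent weights (6) with $\nu_i=\delta+2i$. This average is less than $I_G(\delta,U)/2$ with probability at least $1-Ce^{-cm}$.*

Some restriction on degrees is necessary for short return times. On the complete graph with $U=NI$, we have $N/\sigma_{11}\sim\chi^2_\delta$. Thus $\langle\tau\rangle\ge1/P(\chi^2_\delta\ge N/2)$, which grows exponentially in $m$ for fixed $\delta$.

## 4. Scale Matrices That Belong to the Model

Choosing $U\in M^+(G)$ places the prior mode at $U/N$, which can be any matrix of the model. Its correlations may be far too strong for (10). We handle this case in the dual coordinates of Dempster (1972), the entries of $\Sigma^{-1}$ on the diagonal and the edges. Letac and Massam (2007) and Khare and Rajaratnam (2011) use these coordinates on decomposable graphs.

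### 4.1 Dual Coordinates

Let $a=N/2$ and substitute $\Sigma=(U/N)^{1/2}X(U/N)^{1/2}$. Then $X$ ranges over the positive definite part $L^+$ of a $d$-dimensional space $L$ of symmetric matrices. Because $U\in M^+(G)$, this space contains $I$. Up to an explicit constant factor, (1) becomes

$$\int_{L^+}|X|^{-a}e^{-a\operatorname{tr}X^{-1}}\,dX.$$

Let $\pi$ be the orthogonal projection onto $L$, and let $\mathcal Q$ be the open convex cone $\{\pi(K):K\succ0\}$. The map $X\mapsto x=\pi(X^{-1})$ is a bijection from $L^+$ to $\mathcal Q$. Its inverse $X(x)$ is the unique minimizer over $L^+$ of the strictly convex, coercive function $\operatorname{tr}(Xx)-\log|X|$. Its derivative is $-\mathcal H_X$, where $\mathcal H_X(H)=\pi(X^{-1}HX^{-1})$ is positive definite on $L$.

Since $I\in L$, we have $\operatorname{tr}X^{-1}=\operatorname{tr}x$. The integral therefore equals

$$
\int_{\mathcal Q}h(x)\,e^{-a\operatorname{tr}x}\,dx,\qquad h(x)=\frac{|X(x)|^{-a}}{\det\mathcal H_{X(x)}}.\tag{12}
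$$

The exponent is now linear, so only $h$ needs attention.

**Lemma 7** *The function $h$ is log-concave on $\mathcal Q$ if $N^2\ge8(m+1)d$. It is also log-concave if $G$ is decomposable and $\delta\ge2$.*

### 4.2 Computation

Lemma 1 can now be applied to the whole integral. The details, and the proof of Lemma 7, are in the Appendix.

**Theorem 8** *Let $U\in M^+(G)$. Then $I_G(\delta,U)$ is approximable in polynomial time in each of these cases:*

1. *$G$ is decomposable and $\delta\ge2$;*
2. *$G$ is arbitrary and $(\delta+2m)^2\ge8(m+1)d$, which holds whenever $\delta\ge2m^{3/2}$.*

The bound $\delta\ge2$ in Lemma 7 cannot be lowered. On the complete graph, $h(x)=|x|^{\delta/2-1}$.

## 5. Marginal Likelihoods

The posterior scale $U+S$ usually lies outside $M^+(G)$ and need not satisfy (10). With enough data, however, the posterior concentrates on its own core. Write

$$I_n=I_G(\delta+n,U+S),\qquad J_n=J_G(\delta+n,U+S).$$

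Then $1-J_n/I_n$ is the posterior probability that $\Sigma\not\preceq2(U+S)/(N+n)$.

**Theorem 9** *Let $G$, $\delta>0$ and $U\succ0$ be arbitrary.*

*(a) Suppose $\Sigma$ is drawn from the prior and the data are independent $\mathcal N(0,\Sigma)$. If $n\ge20N$, then $\langle1-J_n/I_n\rangle\le e^{-n/150}$.*

*(b) Suppose the data are independent $\mathcal N(0,\Sigma_*)$ for a fixed $\Sigma_*\in M^+(G)$. There are absolute constants $c,C$ such that $n\ge C\{N+d\log n+\operatorname{tr}(\Sigma_*^{-1}U)\}$ implies $\langle1-J_n/I_n\rangle\le e^{-cn}$.*

**Proof of (a):** The expectation is the probability that $\Sigma$ lies outside the posterior core, under the joint law of $\Sigma$ and the data. That event implies

$$\lambda_{\min}(\Sigma^{-1/2}S\Sigma^{-1/2})<(N+n)/2\le0.525\,n.$$

Given $\Sigma$, this matrix is standard Wishart, and $m\le n/40$. Apply (8) with $t=0.117\sqrt n$. ∎

Part (b) is proved in the Appendix.

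In either case, Markov's inequality shows that $J_n$ is within relative error $\varepsilon$ of $I_n$, except on data sets of probability at most $e^{-cn}/\varepsilon$. Theorem 3 approximates $J_n$. If the prior also falls under Theorem 5 or Theorem 8, the marginal likelihood (2) is approximable in polynomial time outside that exceptional set.

Model selection also requires scores for wrong graphs, where $J_n$ may be much smaller than $I_n$. Under the Bayesian model this does little harm.

**Corollary 10** *Draw $G$ from any prior $p(G)$ on graphs with $m$ vertices, then draw $\Sigma$ and $n\ge20N$ observations as in Theorem 9(a). The distribution on graphs proportional to*

$$p(G)\,J_G(\delta+n,U+S)/I_G(\delta,U)$$

*has expected total variation distance at most $e^{-n/150}$ from the exact posterior.*

**Proof:** It is the posterior law of $G$ conditioned on the event that $\Sigma$ lies in the posterior core. Conditioning moves a law by at most the probability of the complementary event. Average over the data and use Theorem 9(a) for each $G$. ∎

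## 6. Conclusion

The G-inverse Wishart constant is always a log-concave integral times a mean return time. Under (10), both factors can be approximated in polynomial time, including on instances where the original importance sampler needs $\exp(\Omega(m^2))$ draws. Dual coordinates cover scale matrices in $M^+(G)$ under the shape conditions of Theorem 8.

We have not proved a polynomial bound for all inputs. Arbitrary $U$ is not covered, and neither are general graphs of degree above $N/64$ when $\delta$ is small. The guarantees are theoretical: $N_0$ is large, the polynomial in Lemma 1 has high degree, and we report no experiments.

## Appendix A. Proofs

**Proof of Lemma 4:** Let $\Sigma^{(t)}$ be the state after rows $1,\dots,t$ have been updated. Use the notation of (4) with a subscript $i$ at step $i$. All the $\chi_i$ and $z_i$ are independent, and (5) gives

$$\gamma_i\le N/\chi_i,\qquad|\hat\beta_i|\le\rho/\kappa,\qquad\|\Theta_i\|\le(\kappa N)^{-1/2}.$$

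*Step 1: individual rows.* Let $E_1$ be the event that, for all $i$,

$$N/\chi_i\le1.02,\qquad|z_i|\le\sqrt\Delta+\sqrt N/1000.$$

Each $\chi_i$ has at least $63N/64-2$ degrees of freedom, and $63/64>1/1.02$. Standard tail bounds give $P(E_1^c)\le2me^{-cN}$ for large $N$. On $E_1$, condition (10) and $\Delta\ge1$ give

$$
|\beta_i|^2\le\{1.01\,(1/8+0.0011)\}^2\le0.017.\tag{13}
$$

*Step 2: comparison with independent entries.* Put $\bar\lambda=1.35\lambda$. Let $\iota_i$ be the indicator that $\|\Sigma^{(i-1)}\|\le\bar\lambda$ and $N/\chi_i\le1.02$. Define

$$v_i=\iota_iA_i\hat\beta_i,\qquad y_i=\iota_i\sqrt{\gamma_i}\,A_i\Theta_iz_i .$$

Both vectors are supported on $sp(i)$, and $b_i=v_i+y_i$ when $\iota_i=1$. Also $|v_i|\le\bar\lambda\rho/\kappa$.

Given all the $\chi_j$ and all earlier steps, $y_i$ is a centered Gaussian vector in $\mathbb R^{sp(i)}$ with covariance at most $\theta^2I$, where $\theta=1.01\bar\lambda/\sqrt{\kappa N}$. We use the standard device of completing this covariance. Let $y_i'$ be a conditionally independent centered Gaussian whose covariance is $\theta^2I$ minus that of $y_i$, and put

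$$\xi_i^\pm=(y_i\pm y_i')/\theta .$$

For either fixed sign, $\xi_i^\pm$ is standard normal given the past. Hence $\xi_1^\pm,\dots,\xi_m^\pm$ are independent standard normal vectors. Moreover, $y_i=\theta(\xi_i^++\xi_i^-)/2$.

For vectors $g_i\in\mathbb R^{sp(i)}$, define $X_t(g)$ by starting from the zero matrix and overwriting row and column $i$ with $g_i$, for $i=1,\dots,t$. This is linear in $g$. Each $X_t(\xi^\pm)$ has independent standard normal entries on a subgraph of $G$.

By (7) with $\epsilon=10^{-3}$, together with $\Delta\le N/64$ and $m\le N/2$, its expected norm is at most $2\sqrt\Delta+\sqrt N/2000$ for large $N$. So the event

$$E_2=\{\|X_t(\xi^\pm)\|\le2\sqrt\Delta+\sqrt N/1000\text{ for all }t\text{ and both signs}\}$$

fails with probability at most $2me^{-cN}$.

Next, $X_t(v)=B+B^T$, where row $i$ of $B$ is $v_i$ with some entries set to zero. For any vector $x$,

$$|Bx|^2\le\sum_i|v_i|^2\sum_{j\in sp(i)}x_j^2\le\Delta(\bar\lambda\rho/\kappa)^2|x|^2.$$

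On $E_2$ we therefore have, for all $t$,

$$
\|X_t(v+y)\|\le2\sqrt\Delta\,\frac{\bar\lambda\rho}{\kappa}+\theta\Big(2\sqrt\Delta+\frac{\sqrt N}{1000}\Big)\le0.254\,\bar\lambda\le0.343\,\lambda.\tag{14}
$$

*Step 3: induction along the sweep.* The state after $t$ updates is

$$\Sigma^{(t)}=\big(\operatorname{diag}(\sigma'_{11},\dots,\sigma'_{tt})\oplus\Sigma_{>t,>t}\big)+X_t(b).$$

Work on $E_1\cap E_2$, where $\iota_1=1$, and suppose $\iota_1=\dots=\iota_t=1$. For $i\le t$, (13) and $\lambda\ge5/3$ give

$$\sigma'_{ii}=\gamma_i+\beta_i^TA_i\beta_i\le1.02+0.017\bar\lambda\le0.635\lambda .$$

By (14), $\|\Sigma^{(t)}\|\le1.343\lambda\le\bar\lambda$, so the next indicator is also one. At $t=m$ no block of the old matrix remains, and

$$\|\Sigma'\|\le(0.635+0.343)\lambda\le0.98\lambda.$$

After decreasing $c$ and increasing $N_0$, this proves the first claim with some $c\le1$.

*Step 4: the exceptional event.* Up to a permutation, an updated matrix has the form $[I,\beta_i]^TA_i[I,\beta_i]$ with $\gamma_i$ added to its last diagonal entry. Thus

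$$\|\Sigma^{(i)}\|\le(1+|\beta_i|^2)\|\Sigma^{(i-1)}\|+\gamma_i.$$

Given $\Sigma^{(i-1)}$, we have $\langle\gamma_i\rangle\le N/(N-\Delta-4)\le2$ and $\langle|\beta_i|^2\rangle\le\rho^2/\kappa^2+2\Delta/(\kappa N)\le1$. It follows that $\langle\|\Sigma'\|\rangle\le2^m(\lambda+2)\le e^N\lambda$. With $\alpha=c/4$, Hölder's inequality gives

$$\langle(\|\Sigma'\|/\lambda)^\alpha\rangle\le0.98^\alpha+e^{\alpha N}e^{-c(1-\alpha)N}\le0.98^\alpha+e^{-cN/2}.$$

This is at most $0.99^\alpha$ once $N_0$ is large enough. ∎

**Proof of Proposition 6:** Rescale so that $U=NI$. By adjusting $C$, we may assume $N\ge N_0$. The core is $\{\|\Sigma\|\le2\}$, so Lemma 4 with $\lambda=2$ gives $P(\tau>1)\le e^{-cN}$. By (9) and (11),

$$\mu(\mathcal C^c)\le\langle\tau\rangle-1\le\sum_{t\ge1}\sqrt{P(\tau>1)P(\tau>t)}\le Ce^{-c'm}$$

for an absolute $c'>0$.

Under the sequential sampler, $\gamma_i=N/\chi_i$, where the $\chi_i$ are independent with $k_i\le\delta+2(i-1)$ degrees of freedom. A matrix in the core has $\gamma_i\le2$, that is, $\chi_i\ge N/2$, for all $i$. At least $m/8$ indices satisfy $i-1\le m/8$, and for these $k_i\le N/4$. For each of them, Chernoff's bound gives

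$$P(\chi_i\ge N/2)\le2^{k_i/2}e^{-N/8}\le e^{-(1-\log2)N/8}.$$

So one draw lands in the core with probability at most $e^{-m^2/105}$.

The contribution to the average from draws outside the core has mean $I_G\,\mu(\mathcal C^c)$. By a union bound and Markov's inequality, the average reaches $I_G/2$ with probability at most $e^{m^2/200-m^2/105}+2\mu(\mathcal C^c)$. ∎

**Proof of Lemma 7:** *General graphs.* We differentiate

$$\Psi=-\log h=a\log|X|+\log\det\mathcal H_X$$

twice along a line in $\mathcal Q$. The calculation resembles the one for the volumetric barrier of Vaidya (1996).

Applying a congruence to $L$ changes $x$ by a linear bijection and $\Psi$ by a constant. We may therefore assume that $X=I\in L$ at the point considered. Let $H\in L$ be the direction of the line, and let $K=X^{-1}$. Differentiating $KX=I$, and using $X',X''\in L$, $\pi(K')=H$ and $\pi(K'')=0$, gives

$$K'=-X'=H,\qquad X''=2\pi(H^2),\qquad K''=2H^2-2\pi(H^2).$$

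Since $I\in L$, the projection preserves traces. Hence $(\log|X|)''=\operatorname{tr}X''-\operatorname{tr}H^2=\operatorname{tr}H^2$.

Take an orthonormal basis $E_1,\dots,E_d$ of $L$, and put $\Omega=\sum_jE_j^2$. In this basis $\mathcal H_{jk}=\operatorname{tr}(E_jKE_kK)$, which is the identity matrix at our point. Then

$$\operatorname{tr}\mathcal H''=2\operatorname{tr}(\Omega K'')+2\sum_j\operatorname{tr}(E_jHE_jH),$$

$$\|\mathcal H'\|_F^2=\sum_j\|\pi(HE_j+E_jH)\|_F^2\le2\operatorname{tr}(\Omega H^2)+2\sum_j\operatorname{tr}(E_jHE_jH).$$

Subtracting,

$$(\log\det\mathcal H)''\ge2\operatorname{tr}(\Omega K'')-2\operatorname{tr}(\Omega H^2)=-2\operatorname{tr}\{(2\pi(\Omega)-\Omega)H^2\}.$$

The map $2\pi-\mathrm{id}$ is a reflection, so $\|2\pi(\Omega)-\Omega\|\le\|\Omega\|_F$. The squares of an orthonormal basis of all symmetric matrices sum to $\frac{m+1}2I$. Thus $0\preceq\Omega\preceq\frac{m+1}2I$, and $\operatorname{tr}\Omega=d$ gives $\|\Omega\|_F^2\le d(m+1)/2$. Altogether,

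$$\Psi''\ge\big(a-\sqrt{2d(m+1)}\big)\operatorname{tr}H^2,$$

which is nonnegative when $N^2\ge8(m+1)d$.

*Decomposable graphs.* After a linear change of coordinates, $x$ consists of the entries of $\Sigma^{-1}$ on the diagonal and the edges. Fix a junction tree and a root. For a clique $A$, let $A^\circ$ be its intersection with its parent, taken to be empty at the root. Then

$$|\Sigma|^{-1}=\prod_A\frac{|x_A|}{|x_{A^\circ}|},\qquad\Big|\det\frac{\partial\Sigma}{\partial x}\Big|=\prod_A\frac{|x_{A^\circ}|^{\#A^\circ+1}}{|x_A|^{\#A+1}}.$$

The first formula is standard (Lauritzen, 1996). The second is due to Roverato (2000) and is restated in Lemma 2 of Khare and Rajaratnam (2011). Since $a-\#A-1=(\delta/2-1)+(m-\#A)$,

$$h\propto\Big(\prod_A\frac{|x_A|}{|x_{A^\circ}|}\Big)^{\delta/2-1}\prod_{i=1}^mh_i,\qquad h_i=\frac{\prod_{A:\,i\notin A}|x_A|}{\prod_{A:\,i\notin A^\circ}|x_{A^\circ}|}.$$

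Each ratio $|x_A|/|x_{A^\circ}|$ is the determinant of a Schur complement. It is log-concave, because the Schur complement is matrix concave and $\log\det$ is increasing and concave.

The multiset of separators does not depend on the root, so neither does $h_i$. Root the tree at a clique containing $i$. By the running intersection property, every other clique $A$ contains $i$ exactly when $A^\circ$ does. Hence $h_i=\prod_{A\not\ni i}|x_A|/|x_{A^\circ}|$ for this root, which is log-concave. For $\delta\ge2$, every factor of $h$ is therefore log-concave. ∎

**Proof of Theorem 8:** The function $h$ is homogeneous of degree $am-2d$. Put $p=am-d>0$ and $B=\{x\in\mathcal Q:\operatorname{tr}x\le2m\}$. Radial integration shows that (12) equals

$$\Gamma(p+1)(2am)^{-p}\int_Bh .$$

We check the hypotheses of Lemma 1 for $\Psi=-\log h$, which is convex by Lemma 7. For $x\in B$ and $X=X(x)$,

$$\|x\|_F\le\operatorname{tr}X^{-1}=\operatorname{tr}x\le2m,\qquad\operatorname{tr}(Xx)=m.$$

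So $B$ lies within distance $3m$ of $I$. It contains the ball in $L$ of radius $1/2$ about $I$. On that ball $x\succeq I/2$, so the eigenvalues of $X$ lie in $[1/(2m),2m]$ and

$$|\Psi|\le\Lambda_0:=(am+2d)\log(2m).$$

For any $x\in B$, the point $x'=I-(x-I)/(6m)$ lies in the small ball. Convexity gives $\Psi(x)\ge(1+6m)\Psi(I)-6m\Psi(x')\ge-(1+12m)\Lambda_0$. We can thus take $\Lambda=(2+12m)\Lambda_0$.

To evaluate $\Psi$ stably, replace $B$ by its subset $(1-t)B+tI$, with $t=\varepsilon/(4d+4\Lambda)$. By convexity, this retains at least the fraction $(1-t)^de^{-t\Lambda}\ge1-\varepsilon/4$ of the integral. On the subset, the eigenvalues of $X(x)$ lie in $[1/(2m),m/t]$.

The closure of $B$ is the projection of $\{K\succeq0:\operatorname{tr}K\le2m\}$. Testing membership and computing $X(x)$ are therefore bounded convex programs, solvable to any precision in polynomial time (Grötschel et al., 1988). Lemma 1 applies.

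Finally, $\delta\ge2m^{3/2}$ implies $N\ge2\sqrt m(m+1)$. Since $d\le m(m+1)/2$, this gives $N^2\ge8(m+1)d$. ∎

**Proof of Theorem 9(b):** We use a testing argument in the manner of Schwartz (1965), with $C$ large. Put $\zeta=(N+n)/n\in[1,2]$ and substitute $\Sigma=\zeta^{-1}\Sigma_*^{1/2}X\Sigma_*^{1/2}$. Then $X$ ranges over the positive definite part of a $d$-dimensional space $L$ containing $I$. Let $\omega$ be the volume of its Frobenius unit ball, and define

$$W=\Sigma_*^{-1/2}S\Sigma_*^{-1/2}/n,\qquad V=\Sigma_*^{-1/2}U\Sigma_*^{-1/2},$$

$$\ell(X)=|X|^{-n/2}\exp\{-\tfrac n2\operatorname{tr}((X^{-1}-I)W)\}.$$

Here $\ell$ is the likelihood ratio of $\mathcal N(0,X)$ to $\mathcal N(0,I)$ for the whitened data. The posterior density is proportional to

$$g(X)=\ell(X)^\zeta\exp\{-\tfrac\zeta2\operatorname{tr}(X^{-1}V)\},$$

and its core is $\{X\preceq2W+2V/n\}$. By (8), the event $E=\{\|W-I\|\le0.1\}$ fails with probability at most $2e^{-cn}$. On $E$, the complement of the core lies in $D=\{X:\|X\|\ge1.8\}$.

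*The integral of $\ell$ over $D$.* Let $X\in D$, and put $\lambda=\|X\|$ and $y=1.1/\lambda$. Projecting the data on a leading eigenvector of $X$ gives

$$\langle1_E\,\ell(X)\rangle=P_X(E)\le P(\chi^2_n\le yn)\le(ye^{1-y})^{n/2}\le\lambda^{-n/12}.$$

The last inequality holds at $\lambda=1.8$, and it persists because $\log y+1-y$ has derivative $y-1<-1/6$ with respect to $\log\lambda$. The set $\{\|X\|\le t\}$ has volume at most $\omega(\sqrt m\,t)^d$. Summing over shells,

$$\Big\langle1_E\int_D\ell\Big\rangle\le\omega\,m^{d/2}\sum_{k\ge1}1.8^{(k+1)d-kn/12}\le\omega e^{-n/50}.$$

Outside an event of probability $2e^{-cn}+e^{-n/100}$, we therefore have both $E$ and

$$
\int_D\ell\le\omega e^{-n/100}.\tag{15}
$$

Assume both from now on.

*A local lower bound.* Suppose $\ell(X)\ge1$. Then $\log|X|+0.9\operatorname{tr}X^{-1}\le1.1m$. Since $\log|X|\ge-e^{-1}\operatorname{tr}X^{-1}$, it follows that $\operatorname{tr}X^{-1}\le3m$.

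Let $r=n^{-2}$, and let $H$ lie in the ball of $L$ with center $rI$ and radius $r$. Then $0\preceq H\preceq2rI$. Adding $H$ to $X$ cannot increase $\operatorname{tr}(X^{-1}W)$, and it increases $\log|X|$ by at most $6mr$. So $\ell(X+H)\ge e^{-1}$ throughout a ball of volume $\omega r^d\ge\omega e^{-2n/C}$.

*Conclusion.* If such an $X$ belonged to $D$, this whole ball would lie in $D$, contradicting (15). Thus $\ell<1$ on $D$, and

$$\int_Dg\le\int_D\ell\le\omega e^{-n/100}.$$

The local bound at $X=I$ gives $\int g\ge\omega e^{-2n/C-2-\operatorname{tr}V}$, where $\operatorname{tr}V\le n/C$. Hence $1-J_n/I_n\le e^{2+3n/C-n/100}$. Adding the probability of the exceptional event and adjusting the constants completes the proof. ∎

## References

A. Atay-Kayis and H. Massam. A Monte Carlo method for computing the marginal likelihood in nondecomposable Gaussian graphical models. *Biometrika*, 92, 2005.

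A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44, 2016.

A. Belloni and V. Chernozhukov. On the computational complexity of MCMC-based estimators in large samples. *Annals of Statistics*, 37, 2009.

A. Chojecki, P. Graczyk, H. Ishi and B. Kołodziejek. A new class of colored Gaussian graphical models with explicit normalizing constants. arXiv:2601.16945, 2026.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

A. Dempster. Covariance selection. *Biometrics*, 28, 1972.

M. Drton and T. Richardson. Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. *Biometrika*, 91, 2004.

M. Dyer, A. Frieze and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 38, 1991.

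M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

M. Kac. On the notion of recurrence in discrete stochastic processes. *Bulletin of the American Mathematical Society*, 53, 1947.

K. Khare and B. Rajaratnam. Wishart distributions for decomposable covariance graph models. *Annals of Statistics*, 39, 2011.

Y. Kook and S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. arXiv:2411.13462, 2024.

S. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

G. Letac and H. Massam. Wishart distributions for decomposable graphs. *Annals of Statistics*, 35, 2007.

L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In *Proceedings of FOCS*, 2006.

S. Meyn and R. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

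R. Nickl and S. Wang. On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *Journal of the European Mathematical Society*, 26, 2024.

A. Roverato. Cholesky decomposition of a hyper inverse Wishart matrix. *Biometrika*, 87, 2000.

L. Schwartz. On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4, 1965.

R. Silva and Z. Ghahramani. The hidden life of latent variables: Bayesian learning with mixed graph models. *Journal of Machine Learning Research*, 10, 2009.

C. Uhler, A. Lenkoski and D. Richards. Exact formulas for the normalizing constants of Wishart distributions for graphical models. *Annals of Statistics*, 46, 2018.

P. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73, 1996.

H. Wang. Scaling it up: stochastic search structure learning in graphical models. *Bayesian Analysis*, 10, 2015.

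P. Zwiernik, C. Uhler and D. Richards. Maximum likelihood estimation for linear Gaussian covariance models. *Journal of the Royal Statistical Society, Series B*, 79, 2017.
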